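# Dynamic Trading in Large Diffuse Markets: A Quadratic Equivalent for Convex Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the problem of trading on decaying return forecasts under convex transaction costs, such as bid-ask spreads or square-root price impact, in the limit of many correlated securities. The horizon is fixed, forecast news is Gaussian with a well-conditioned covariance, and costs are separable with at most quadratic growth. The market is diffuse: apart from relatively few pervasive risk factors, the return covariance is well conditioned and a typical security has no strong link to any other. The number of weak factors may be proportional to the number of securities. Up to an error that vanishes per security, the optimal portfolio has the covariances of a quadratic-cost portfolio whose forecasts contain added idiosyncratic noise. We give equations for the equivalent quadratic cost, a formula for the optimal value, and a trading rule whose limiting loss per security falls geometrically in its number of iterations.

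---

A manager who trades thousands of stocks on return forecasts faces two difficulties. Her costs are not quadratic, since she pays spreads and her price impact is concave. Her stocks are also correlated, so the best trade in each depends on her present and future trades in all the others. Either difficulty can be handled alone. Gârleanu and Pedersen (2009) solve the correlated problem in closed form when costs are quadratic, and uncorrelated securities can be traded one at a time under any cost. Together, the two lead to a Bellman equation whose dimension grows with the number of securities.

This paper shows that, in a large market, the two tractable cases combine into a solution of the joint problem. We assume a fixed horizon, well-conditioned Gaussian forecast news, and separable convex costs of at most quadratic growth. We also assume that the market is *diffuse*. Once $o(n)$ pervasive risk factors are removed from the $n$ securities, the remaining covariance is well conditioned and its links between pairs of securities are weak. The combined effect of these links can be large. Costs need not be small, and the securities can all be different.

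The solution has two sides. Seen from one security, the rest of the portfolio supplies a hedge and a Gaussian hedging demand. The security is therefore traded as if it were alone, at its true cost, with modified risk and modified forecasts. Seen from the portfolio, each security responds to news as if its cost were a quadratic form in the revision of its planned positions. Making the two sides agree gives equations for both. We prove that these equations have a solution and that, up to $o(n)$,

$$
\text{value}=\begin{matrix}\text{separate securities,}\\ \text{true costs}\end{matrix}\;+\;\begin{matrix}\text{correlated securities,}\\ \text{quadratic costs}\end{matrix}\;-\;\begin{matrix}\text{separate securities,}\\ \text{quadratic costs.}\end{matrix}
$$

We construct a trading rule that approaches this value. The equivalent quadratic model gives the regression of the optimal portfolio on the forecasts, and the marginal value of a new predictor with any alpha decay. We also show that the weak correlations matter. Unless they vanish in aggregate, every rule that coordinates the securities through $o(n)$ linear statistics loses an amount of order $n$.

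Three strands of the literature are related. The first studies proportional costs with one security (Constantinides (1986), Davis and Norman (1990), de Lataillade et al. (2012)), with independent securities (Liu (2004)), or with small costs (Possamaï, Soner, and Touzi (2015)). The second uses linear rules as approximations under nonlinear costs (Moallemi and Sağlam (2017)). In particular, Brokmann et al. (2025) find numerically that a well-chosen effective quadratic cost loses little. The third decouples large systems. Emschwiller, Petit, and Bouchaud (2019) give a mean-field treatment of linear costs with one risk factor, and conjecture that the approach is exact with finitely many. Jackson and Lacker (2023) prove that distributed controls are nearly optimal when the squared interactions sum to $o(n)$. In our setting that sum can be of order $n$, and so can the number of factors.

Our method draws on statistical physics. The consistency equations and the three-term formula are dynamic counterparts of the adaptive TAP and expectation-consistent approximations of Opper and Winther (2001, 2005). The iteration is modeled on those of Ma and Ping (2017) and Rangan, Schniter, and Fletcher (2019). The use of such an iteration to analyze a convex optimizer comes from Bayati and Montanari (2012) and Donoho and Montanari (2016). One-period results are known for rotationally invariant matrices (Gerbelot, Abbara, and Krzakala (2020)), for random matrices with a variance profile (Bao, Han, and Xu (2023)), and for randomly signed deterministic matrices whose powers have nearly constant diagonals and off-diagonal entries of order $n^{-1/2+\epsilon}$ (Dudeja, Sen, and Lu (2022)). Our Gaussian approximation is in the spirit of Chatterjee (2009), and Lemma 1 is a form of freeness over the diagonal (compare Au et al. (2021)).

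We contribute a solution of the multistage problem, in which trades must be chosen before later news arrives. It holds for deterministic covariance matrices and heterogeneous securities, and it needs no rate of decay for the correlations.

Section 1 sets out the model and solves it. Section 2 draws two implications. Section 3 applies the solution to trading on security characteristics, and Section 4 concludes. Proofs are in the Appendix.

## 1 Discrete-Time Model

### 1.1 General Framework

There are $n$ securities and $T$ dates. A strategy is an adapted, square-integrable process $x_t\in\mathbb R^n$ with $x_0=0$. Its trades are $\tau_t(x)=x_t-\delta x_{t-1}$, where $\delta\in(0,1]$. The investor maximizes

$$
U(x)=E\sum_{t=1}^T\Big(x_t^\top\alpha_t-\tfrac12x_t^\top\Sigma x_t\Big)-TC(x),\qquad TC(x)=E\sum_{i,t}c_{it}(\tau_{it}(x)).\tag{1}
$$

Risk aversion is absorbed in $\Sigma$, and an initial position can be absorbed in $c_{i1}$. An objective with discount factor $\delta^2$ takes this form once date-$t$ positions and alphas are multiplied by $\delta^t$. We write $V$ for the optimal value and $x^*$ for the optimal strategy.

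Alphas are given by

$$
\alpha_t=\bar\alpha_t+\sum_{u\le t}a_{u,t}.\tag{2}
$$

Here $\bar\alpha$ is deterministic, and the *news* $a_u=(a_{u,t})_{t\ge u}$ is the date-$u$ revision of all current and future alphas. The $a_u$ are independent centered Gaussian vectors, and $\Omega$ is the covariance of the stacked vector $a$. Factors with loadings $B$, mean reversion $\Phi$, and Gaussian shocks $\varepsilon_u$ give $a_{u,t}=\delta^tB(I-\Phi)^{t-u}\varepsilon_u$.

The investor observes $a_u$ at date $u$. Further randomness that is independent of $a$ cannot raise $V$, because averaging it out does not lower a concave objective.

A strategy is described in the same way, by its mean $\bar x$ and its *revisions* $z_{u,t}=E_ux_t-E_{u-1}x_t$. Then

$$
U(x)=\ell(\bar x)+E\big[a^\top z-\tfrac12z^\top\Sigma z\big]-TC(x),\qquad \ell(\bar x)=\sum_t\big(\bar x_t^\top\bar\alpha_t-\tfrac12\bar x_t^\top\Sigma\bar x_t\big),\tag{3}
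$$

where $\Sigma$ acts on the security index.

For each security, $a_i$ and $z_i$ are vectors indexed by the pairs $u\le t$. For a matrix $A$ acting on stacked vectors, $A_{ii}$ is the diagonal block of security $i$. We call $A$ *local* if all its other blocks vanish. A *slice* of $A$ is an $n\times n$ matrix obtained by fixing the date indices. Stacked matrices in the main text are block diagonal in the news date $u$.

Matrix inequalities are in the semidefinite order, and $|\cdot|_1$ and $|\cdot|_F$ denote the trace and Frobenius norms. For random vectors we use the per-security quantities $\langle v,w\rangle=n^{-1}E[v^\top w]$ and $\|v\|^2=\langle v,v\rangle$.

We let $n\to\infty$ with $T$ and $\delta$ fixed. The following assumptions hold throughout, with constants independent of $n$.

**Assumption 1.** Each $c_{it}$ is convex, $|c_{it}(\tau)|\le C(1+\tau^2)$, and $\|\bar\alpha\|\le C$.

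**Assumption 2.** There are $0<\sigma_-<\sigma_+$, $\omega>0$, and a symmetric matrix $\Sigma_0$ such that $\operatorname{rank}(\Sigma-\Sigma_0)=o(n)$ and

$$
\Sigma\ge\sigma_-I,\qquad \sigma_-I\le\Sigma_0\le\sigma_+I,\qquad \omega I\le\Omega\le CI.
$$

**Assumption 3 (diffuse market).** Let $\nu(A)=n^{-1}\sum_{i\ne j}A_{ij}^4$. For each $k\ge0$,

$$
\sup\ \nu(A_0D_1A_1\cdots D_kA_k)\to0.
$$

The supremum is over diagonal matrices $D_j$ with entries in $[-1,1]$, and over $A_j$ chosen among $\Sigma_0$ and the slices of $\Omega$.

Assumption 2 is an approximate factor structure, as in Chamberlain and Rothschild (1983). The pervasive risk factors in $\Sigma-\Sigma_0$ can be arbitrarily strong. Assumption 3 says that a typical security has no strong link to any single other security, directly or through a chain of hedges. Its squared links can still sum to order one. Section 3 gives examples.

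### 1.2 Two Auxiliary Problems

Take local symmetric matrices $R$ and $\Gamma$, with blocks $R_i$ and $\Gamma_i$, such that

$$
\sigma_-I\le R\le\sigma_+I,\qquad \omega I\le\Gamma\le\kappa I.\tag{4}
$$

Give each security its own independent news $Y_i\sim\mathcal N(0,\Gamma_i)$, with $Y_{iu}$ observed at date $u$. The *separated problem* is

$$
V^{\rm sep}=\max_x\ \ell(\bar x)+\sum_iE\big[Y_i^\top z_i-\tfrac12z_i^\top R_iz_i\big]-TC(x),\tag{5}
$$

where $x_i$ is adapted to $Y_i$ alone. The securities interact only through the deterministic vector $\bar\pi=\bar\alpha-\Sigma\bar x$. By symmetry, $\bar x=\bar\pi=0$ if $\bar\alpha=0$ and costs are even.

**Proposition 1** *Problem (5) has a unique solution. Its revisions are $z_i=Z_i(Y_i)$, where the date-$u$ component of $Z_i(y)$ depends only on $y_1,\dots,y_u$. The maps $Z_i$ are Lipschitz, with a constant depending only on $T$ and $\sigma_\pm$. For every $y$, the resulting trades satisfy*

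$$
p_{it}(y):=\sum_{s\ge t}\delta^{s-t}\Big(\bar\pi_{is}+\sum_{u\le t}\big(y-R_iZ_i(y)\big)_{u,s}\Big)\in\partial c_{it}(\tau_{it}).\tag{6}
$$

*The mean response $\chi_i=E\nabla Z_i(Y_i)$ is symmetric and block diagonal in $u$, and $0<\chi_i\le R_i^{-1}$.*

Condition (6) equates the marginal cost of a trade to the expected stream of alphas net of marginal risk.

A security with risk $R_i$ and quadratic cost $\frac12z_i^\top\Lambda_iz_i$ would have the response $(R_i+\Lambda_i)^{-1}$. We therefore define the *equivalent quadratic cost* as

$$
\Lambda_i=\chi_i^{-1}-R_i\ge0.\tag{7}
$$

Like persistent price impact, this cost can couple different dates. It can also depend on the date at which a trade is first planned. The nonlinear part of the trading rule is described by

$$
e_i(y)=Z_i(y)-\chi_iy,\qquad \Psi_i=\operatorname{var}e_i(Y_i),\qquad \Xi_i=\chi_i^{-1}\Psi_i\chi_i^{-1}.\tag{8}
$$

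We write $\chi,\Lambda,\Psi,\Xi$ for the corresponding local matrices.

The *quadratic problem* restores the correlations. It maximizes $E[a^\top z-\frac12z^\top(\Sigma_0+\Lambda)z]$ over revisions $z$. Its solution is $z=Ga$ and its value is $\frac12\operatorname{tr}(G\Omega)$, where we define

$$
G=(\Sigma_0+\Lambda)^{-1},\qquad N=G\chi^{-1},\qquad M=\chi^{-1}G\chi^{-1}-\chi^{-1}.\tag{9}
$$

We require the two problems to agree, in the sense that for all $i$

$$
M_{ii}=0,\qquad \Gamma_i=\big[N^\top\Omega N+M\Psi M\big]_{ii}.\tag{10}
$$

These equations are equivalent to $G_{ii}=\chi_i$ and $[G(\Omega+\Xi)G]_{ii}=\operatorname{var}Z_i(Y_i)$. Each security thus has the same response to its own news in both problems. It also has the same variance, once noise with covariance $\Xi$ is added to the quadratic investor's news. The first equation gives

$$
v^\top R_iv=\min_{w:\,w_i=v}\Big\{w^\top\Sigma_0w+\sum_{j\ne i}w_j^\top\Lambda_jw_j\Big\},
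$$

so $R_i$ is the risk of security $i$ after optimal hedging, including the cost of the hedge.

A *calibration* is a sequence of pairs $(R,\Gamma)$ that satisfy (4) with a fixed $\kappa$, and satisfy (10) up to errors whose average norm over $i$ tends to zero.

**Proposition 2** *There is a $\kappa$, independent of $n$, such that (4) and (10) have an exact solution for every $n$.*

### 1.3 Solution and Results

Fix a calibration. The investor draws private noise $y^0\sim\mathcal N(0,\Gamma)$ and computes the adjusted news

$$
y^{k+1}=N^\top a+Me^k,\qquad e^k=\big(e_i(y_i^k)\big)_i.\tag{11}
$$

The date-$u$ components use only information available at date $u$. She then feeds the adjusted news to the single-security rules and removes the pervasive factors from the revisions:

$$
x_t^k=\bar x_t+\Pi\sum_{u\le t}z^k_{u,t},\qquad z^k=\big(Z_i(y_i^k)\big)_i.\tag{12}
$$

Here $\bar x$ comes from (5), and $\Pi$ is the orthogonal projection onto the kernel of $\Sigma-\Sigma_0$. Our main result is the following.

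**Proposition 3** *Under Assumptions 1–3, take any calibration and let $\theta=1-\sigma_-/\sigma_+$. There is a constant $C$, independent of $k$, such that the following hold.*

*(i) (Optimal trading.) For every $k\ge1$,*

$$
\limsup_n\Big(\frac{V-U(x^k)}n+\|x^*-x^k\|^2\Big)\le C\theta^k.\tag{13}
$$

*(ii) (Value.)*

$$
V=V^{\rm sep}+\tfrac12\operatorname{tr}(G\Omega)-\tfrac12\operatorname{tr}(\chi\Gamma)+o(n).\tag{14}
$$

*(iii) (Quadratic equivalence.) The optimal revisions $z^*$ satisfy $\limsup_n\|z^*-G(a+\chi^{-1}e^k)\|^2\le C\theta^k$, and*

$$
\big|E[z^*a^\top]-G\Omega\big|_1=o(n),\qquad \big|E[z^*z^{*\top}]-G(\Omega+\Xi)G\big|_1=o(n).\tag{15}
$$

The benchmark $x^*$ is optimal among all strategies, including nonlinear ones that use the full history of every forecast. Part (iii) says that its regression on the forecasts is the quadratic-cost solution, including all cross-security hedges. At the level of covariances, the curvature of the true cost has only one further effect: it acts as forecast noise that is uncorrelated across securities.

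The lower bound on $\Omega$ can be removed by approximation. If $\Omega$ is singular, the investor can add independent noise with covariance $\omega I$ to her news. By strong concavity, this changes $V/n$, and $x^*$ in norm, by $O(\sqrt\omega)$ uniformly in $n$. Proposition 3 then solves the problem to any desired accuracy per security.

**Example 1: Quadratic costs**

If $c_{it}(\tau)=\lambda_{it}\tau^2/2$, then $Z_i$ is linear and $\Psi=0$. The date-$u$ block of $\Lambda_i$ is the Hessian of the true cost in the positions from date $u$ onward. When $\Sigma=\Sigma_0$, the rule (12) and the formula (14) are exact for every $n$. They give the finite-horizon Gârleanu–Pedersen solution.

**Example 2: Uncorrelated securities**

If $\Sigma=\Sigma_0$ is diagonal, then $R_i=\Sigma_{ii}I$ and $\Gamma_i=\Omega_{ii}$ solve (10), with $M=0$. Each security is traded on its own news, and the two trace terms in (14) cancel.

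**Example 3: Bid-ask spreads**

If $c_{it}(\tau)=\lambda_i|\tau|$, the rule $Z_i$ trades only when $|p_{it}|=\lambda_i$. With one date and $\bar\alpha=0$, it is $Z_i(y)=\operatorname{sign}(y)(|y|-\lambda_i)^+/R_i$. Writing $q_i=\Pr(|Y_i|>\lambda_i)$, we obtain

$$
\Lambda_i=R_i\,\frac{1-q_i}{q_i}.
$$

The equivalent quadratic cost is hedged risk times the odds against trading.

## 2 Implications

The weight that a predictor deserves depends on its alpha decay. Under any of our costs, its marginal value can be read from the quadratic problem.

**Proposition 4** *Add an independent Gaussian predictor with news covariance $\epsilon\Omega'$, where $0\le\Omega'\le CI$ and $0<\epsilon\le1$. The optimal value rises by*

$$
\tfrac\epsilon2\operatorname{tr}(G\Omega')+O(\epsilon^2n)+o(n).
$$

The new predictor can have any term structure, and it need not satisfy Assumption 3.

One might hope to avoid (11) by trading each security on its own forecasts and a few common indices. Call a sequence of strategies *factor-coordinated* if each $x_i$ depends only on $a_i$ and on a common list of $o(n)$ linear functions of $a$.

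**Proposition 5** *If $\liminf_n n^{-1}\sum_{i\ne j}(\Sigma_0)_{ij}^2>0$, then every factor-coordinated sequence of strategies satisfies $\liminf_n(V-U(x))/n>0$.*

## 3 Application: Characteristics and Weak Factors

We first verify Assumption 3 in two standard models of residual risk. The investor knows the realized covariance matrix.

**Proposition 6** *Suppose that each slice of $\Omega$ has the form $D+D'\Sigma_0D''$, with bounded diagonal $D,D',D''$. Then Assumption 3 holds almost surely in each of the following cases.*

*(a) $\Sigma_0$ is a bounded deterministic diagonal matrix plus $AA^\top$. The loading matrix $A$ has at most $Cn$ columns, and independent centered Gaussian entries with arbitrary variances at most $C/n$.*

*(b) $\Sigma_0$ has arbitrary deterministic eigenvalues in $[\sigma_-,\sigma_+]$ and Haar-distributed eigenvectors.*

The variances in (a) can follow any industry structure. The form of $\Omega$ allows forecasts that are independent across securities, and forecasts that covary like residual returns.

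With identical securities, the equations no longer involve $n$.

**Proposition 7** *In case (b), let the eigenvalue distribution converge to $\mu$. Suppose that $\bar\alpha=0$, that all securities have the same fixed even costs, and that news is independent across securities with a fixed common covariance $\Omega^0>0$. Then the one-security equations*

$$
\chi=\int(sI+\Lambda)^{-1}d\mu(s),\qquad \operatorname{var}Z(Y)=\int(sI+\Lambda)^{-1}(\Omega^0+\Xi)(sI+\Lambda)^{-1}d\mu(s)\tag{16}
$$

*have a solution $(R,\Gamma)$ satisfying (4). Almost surely, assigning it to every security gives a calibration, and*

$$
V/n\to v^{\rm sep}+\tfrac12\operatorname{tr}\big(\chi(\Omega^0-\Gamma)\big),
$$

*where $v^{\rm sep}$ is the value of (5) for one security.*

For instance, let characteristic $j$ have strength $\beta_j$ and mean reversion $\phi_j$, as in Example 2 of Gârleanu and Pedersen (2009). A unit shock at date $u$ creates the news $\beta_jh_{ju}$, where $h_{ju}=(\delta^t(1-\phi_j)^{t-u})_{t\ge u}$. Add a little noise if needed to make $\Omega^0$ nonsingular. In the sense of (15), the planned position in a principal component with risk $s$ then responds to that component's shock by

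$$
\beta_j(sI+\Lambda_u)^{-1}h_{ju}.
$$

This is the counterpart of their alpha-decay weight for general convex costs.

## 4 Conclusion

In a large diffuse market with Gaussian forecasts, convex transaction costs have a quadratic equivalent. The quadratic model coordinates the securities, while the true cost governs how each one trades. Combining the two gives the optimal strategy and its value, up to an error that vanishes per security.

The result is asymptotic, and we give no rate in $n$. We prove that a calibration exists and that any calibration works, but we do not bound the cost of computing one. Markets with many strongly linked pairs, pervasive common forecasts, or cross-security price impact lie outside our assumptions.

## A Further Analysis and Proofs

Constants $C$ do not depend on $n$, and $v\approx w$ means $\|v-w\|\to0$. Assumption 1 and convexity give

$$
|p|\le C(1+|\tau|)\ \text{ for }p\in\partial c_{it}(\tau),\qquad c_{it}(\tau)\ge-C(1+|\tau|).\tag{A.1}
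$$

The objectives (1) and (5) are therefore continuous and strongly concave. Each has a unique maximizer, and comparison with $x=0$ shows that its norm is at most $C$.

For $v=(v_{u,t})$, define

$$
(Xv)_t=\sum_{u\le t}v_{u,t},\qquad (Pv)_t=\sum_{u\le t}\sum_{s\ge t}\delta^{s-t}v_{u,s}.
$$

Every strategy $w$ satisfies $w_s=\sum_{t\le s}\delta^{s-t}\tau_t(w)$. Substituting this leaves only terms $\langle v_{u,s},\tau_t(w)\rangle$ with $u>t$ in the following difference, so

$$
\big|\langle Xv,w\rangle-\langle Pv,\tau(w)\rangle\big|\le C\|w\|\sum_u\|E_{u-1}v_u\|.\tag{A.2}
$$

### A.1 The Auxiliary Problems

**Proof of Proposition 1.** The gradient of the smooth part of (5) is $\pi=\bar\pi+X(Y-Rz)$. A strategy is optimal if and only if it maximizes $E[\pi^\top w]-TC(w)$ over $w$, with $\pi$ held fixed. By (A.2), $E[\pi^\top w]=E[p^\top\tau(w)]$. Trades can be chosen freely, so optimality is equivalent to (6) holding almost surely. Since $\bar\pi_t=Ep_t-\delta Ep_{t+1}$, with $p_{T+1}=0$, (A.1) gives $\|\bar\pi\|\le C$.

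Fix a security and drop its index. Define the continuation value

$$
W_u(b)=\max_w\Big\{b^\top Ew-\tfrac12(Ew)^\top R_uEw+E\sum_{v>u}\big(Y_v^\top\zeta_v-\tfrac12\zeta_v^\top R_v\zeta_v\big)-E\sum_{t\ge u}c_t(\tau_t(w))\Big\}.
$$

Here $w=(w_t)_{t\ge u}$ starts from $w_{u-1}=0$, is adapted to the news after date $u$, and has revisions $\zeta_v$. Maximize first with $Ew=m$ fixed. This shows that $W_u$ is the convex conjugate of $\frac12m^\top R_um$ plus a finite convex function. Hence the optimal $Ew$ is $\nabla W_u(b)$, this gradient is Lipschitz, and $0\le\nabla^2W_u\le R_u^{-1}$ almost everywhere.

For the solution of (5), set

$$
m_u=\big(E_{u-1}x_t-\delta^{t-u+1}x_{u-1}\big)_{t\ge u},\qquad b_u=R_um_u+\Big(\bar\pi_t+\sum_{v<u}(Y-Rz)_{v,t}\Big)_{t\ge u}.
$$

For almost every value of $(Y_1,\dots,Y_u)$, the process $w_t=x_t-\delta^{t-u+1}x_{u-1}$ has conditional mean $m_u+z_u$. It has the same trades as $x$ from date $u$ on, and the same revisions after date $u$. The optimality condition of the continuation problem at $b=Y_u+b_u$ is then exactly (6) for $t\ge u$. Therefore

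$$
z_u=\nabla W_u(Y_u+b_u)-m_u.\tag{A.3}
$$

Both $m_u$ and $b_u$ are affine in $(Y_v,z_v)_{v<u}$, with linear parts bounded in terms of $T$ and $\sigma_+$. Thus (A.3) recursively defines a map $Z$ with the stated dependence and Lipschitz bound. Condition (6) extends to every $y$, because $Y$ has full support and $\partial c_t$ has a closed graph.

Gaussian integration by parts gives $E[zY^\top]=\chi\Gamma$. Since $E[z_uY_v^\top]=0$ for $u\ne v$, the matrix $\chi$ is block diagonal. Its blocks are $\chi_u=E\nabla^2W_u(Y_u+b_u)$, which are symmetric and at most $R_u^{-1}$.

For positivity, note that $|b|^2/C-C\le W_u(b)\le C(1+|b|^2)$. The lower bound follows by taking $w$ to be a small deterministic multiple of $b$. Hence there is a constant $L$ such that, for $|b|\le1$ and $|v|=1$,

$$
v^\top\nabla W_u(b+Lv)-v^\top\nabla W_u(b-Lv)\ge1.
$$

The integral of $v^\top\nabla^2W_uv$ over the ball of radius $L+1$ is thus bounded below by a positive constant. On this ball, the conditional density of $Y_u+b_u$ given earlier news is bounded below by a positive decreasing function of $|b_u|$. This proves $\chi_i>0$. The average over $i$ of $E|b_{iu}|^2$ is bounded, so it also proves that

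$$
\text{for each }\epsilon>0\text{ there is }c>0\text{ such that }\chi_i\ge cI\text{ for all but }\epsilon n\text{ securities.}\tag{A.4}
$$

∎

Since $\Sigma_0-R=G^{-1}-\chi^{-1}$, definition (9) gives

$$
N=I+\chi M=I-G(\Sigma_0-R),\qquad (\Sigma_0-R)N=-M,\qquad G=\chi N^\top=\chi+\chi M\chi.\tag{A.5}
$$

Because $0<G\le I/\sigma_-$, the operator norms of $N$ and $M$ are bounded in terms of $\sigma_\pm$ alone.

**Proof of Proposition 2.** Fix $n$ and $\kappa>\omega$. Write $Y=\Gamma^{1/2}g$ with a fixed standard Gaussian $g$. By strong concavity, the solution of (5) is continuous in $(R,\Gamma)$ in mean square. Hence $\chi,\Psi,\Lambda$ are continuous on the compact convex set (4). Define

$$
R_i'=(G_{ii})^{-1}-\Lambda_i,\qquad \Gamma_i'=[N^\top\Omega N+M\Psi M]_{ii}.
$$

The inequalities $(\sigma_+I+\Lambda)^{-1}\le G\le(\sigma_-I+\Lambda)^{-1}$ give $\sigma_-I\le R_i'\le\sigma_+I$. Clip the eigenvalues of $\Gamma_i'$ to $[\omega,\kappa]$. By Brouwer's theorem, the resulting map has a fixed point.

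At this point $R'=R$, so $M_{ii}=0$ and $N_{ii}=I$. Thus $[N^\top N]_{ii}\ge I$ and $\Gamma_i'\ge\omega I$. The lower clip is inactive, and $\Gamma\le\Gamma'$. It remains to bound $\Gamma'$ independently of $n$ and $\kappa$.

By (A.5), $N^\top\Sigma_0N=N^\top RN-N^\top M$. Taking diagonal blocks and using $M_{ii}=0$ gives

$$
\big[M(\chi-\chi R\chi)M\big]_{ii}=R_i-[N^\top\Sigma_0N]_{ii}\le R_i-\sigma_-I\le\theta R_i.\tag{A.6}
$$

Suppose that the bound holds for news dates before $u$. Let $\xi$ be the least number such that $\Gamma_{iu}\le\xi R_{iu}$ for all $i$. The Hessian $H=\nabla^2W_u(Y_u+b_u)$ of security $i$ satisfies $HR_{iu}H\le H$ and $EH=\chi_{iu}$. Apply the Gaussian Poincaré inequality to each linear function of $e_{iu}(Y_i)$. It yields

$$
\Psi_{iu}\le E\big[(H-\chi_{iu})\Gamma_{iu}(H-\chi_{iu})\big]+CI\le\xi(\chi-\chi R\chi)_{iu}+CI,
$$

where $CI$ bounds the contribution of earlier news. By (A.6), $\Gamma'_{iu}\le(\theta\xi+C)R_{iu}$, with $C$ independent of $n$ and $\kappa$. Hence $\xi\le\theta\xi+C$. This bounds $\xi$ and $\Gamma'_{iu}$, which completes the induction. For large $\kappa$ the upper clip is inactive too. ∎

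### A.2 Gaussian Limits in a Diffuse Market

All objects here are sequences indexed by $n$. Random objects are functions of a standard Gaussian vector $g$, consisting of a fixed number of $n$-vectors. For Lipschitz $F$ and $F'$, we use the Gaussian Poincaré inequalities $E|F-EF|^j\le CE|\nabla F|^j$, $j=2,4$, and the standard identity

$$
\operatorname{cov}(F,F')=\int_0^1E\big[\nabla F(g)^\top\nabla F'(g_r)\big]\,dr,\qquad g_r=rg+\sqrt{1-r^2}\,g',\tag{A.7}
$$

where $g'$ is an independent copy of $g$.

Let $\mathcal D_0$ be the bounded deterministic diagonal $n\times n$ matrices. Let $\mathcal A$ be the algebra generated by $\mathcal D_0$, $\Sigma_0$, and the slices of $\Omega$, closed under operator-norm limits that are uniform in $n$. The function $\nu^{1/4}$ is a seminorm bounded by the operator norm. Assumption 3 therefore gives $\nu(A)\to0$ for every $A\in\mathcal A$.

The slices of $\Omega^{1/2}$ lie in $\mathcal A$ by polynomial approximation. So do those of $G$, because with $K=(\sigma_+I+\Lambda)^{-1}$ the series $G=\sum_{j\ge0}(K(\sigma_+I-\Sigma_0))^jK$ converges geometrically. By (A.5), so do the slices of $N$ and $M$.

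Let $\mathcal D$ consist of the matrices $\operatorname{diag}(d(g))$ such that the entries of $d$ are uniformly bounded and $d$ is uniformly Lipschitz for the Euclidean norms. This class is closed under products and centering. A *word* of length $k\ge1$ is a product

$$
L=B_1D_1B_2D_2\cdots B_kD_k,
$$

where each $B_j\in\mathcal A$ has zero diagonal, each $D_j\in\mathcal D$, and $ED_j=0$ for $j<k$. Let $\mathcal L$ be the set of finite sums of words. It is closed under multiplication by $\mathcal D_0$ on the left and by $\mathcal D$ on the right.

**Lemma 1** *Let $L\in\mathcal L$.*

*(a) $n^{-1}E\sum_{i,j}L_{ij}^4\to0$, with the diagonal included in the sum.*

*(b) If $D\in\mathcal D$ and $ED=0$, then $|E[DL]|_F^2=o(n)$.*

*(c) If $J,J'\in\mathcal D_0+\mathcal L$, then $JJ'^\top\in\mathcal D_0+\mathcal L+\mathcal L^\top$.*

**Proof.** It suffices to treat words. For each $j$ write $L=Q_jD_jS_j$, where $Q_j=B_1D_1\cdots B_j$. Differentiating each $D_j$ in turn gives, for deterministic $b$,

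$$
|\nabla(Lb)_i|^2\le C\sum_j\sum_l(Q_j)_{il}^2\,(S_jb)_l^2.\tag{A.8}
$$

The term $j$ can be omitted if $D_j$ is deterministic.

Part (a) holds for length one, since $\nu(B_1)\to0$. Suppose that it holds for lengths up to $k$. Take a word of length $k$ and a unit vector $b$. Since $ED_{ii}=0$, the Poincaré inequality and (A.8) give

$$
\big|E[D_{ii}(Lb)_i]\big|^2\le C\operatorname{var}\big((Lb)_i\big)\le C\sum_{j\le k}\Big(E\sum_l(Q_j)_{il}^4\Big)^{1/2}.
$$

The supremum of the left side over $b$ is the squared norm of row $i$ of $E[DL]$. Averaging over $i$ proves (b) for length $k$.

Now take a word of length $k+1$. To prove (a), we may assume $D_{k+1}=I$. Write $L=B_1D_1L'$. By (b), $EL=B_1E[D_1L']$ has squared Frobenius norm $o(n)$. Its entries are bounded, so their fourth powers also sum to $o(n)$. For the fluctuations, (A.8) gives

$$
\sum_mE(L_{im}-EL_{im})^4\le C\sum_{j\le k}E\sum_m\Big(\sum_l(Q_j)_{il}^2(S_j)_{lm}^2\Big)^2\le C\sum_{j\le k}E\sum_l(Q_j)_{il}^4.
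$$

The last step holds because the matrix with entries $(S_j)_{lm}^2$ has bounded row and column sums, and hence bounded operator norm. Averaging over $i$ completes the induction for (a) and (b).

For (c), only a product of two words needs an argument. Write them as $QBD$ and $Q'B'D'$. Each of $Q,Q'$ is either $I$ or a word whose last diagonal factor is centered. Decompose

$$
DD'=D^\circ+E[DD'],\qquad B\,E[DD']\,B'^\top=B^\circ+\Delta,
$$

where $D^\circ$ is centered, $B^\circ\in\mathcal A$ has zero diagonal, and $\Delta\in\mathcal D_0$. The product becomes

$$
QBD^\circ B'^\top Q'^\top+QB^\circ Q'^\top+(Q\Delta)Q'^\top.
$$

The first two terms are words. The third lies in $\mathcal D_0$, $\mathcal L$, or $\mathcal L^\top$ if $Q$ or $Q'$ is $I$. Otherwise it is a product of the same kind with shorter words, and induction applies. ∎

A *smooth field* is a centered $C^1$ function $y(g)\in\mathbb R^n$ whose Jacobian with respect to each $n$-vector in $g$ lies in $\mathcal D_0+\mathcal L$. A *field* is a $y$ such that, for each $\epsilon>0$, some smooth field $\tilde y$ satisfies $\limsup\|y-\tilde y\|\le\epsilon$. We use the same terms for a stack of a fixed number of such vectors, and then $y_i$ collects their $i$th entries. Fields are closed under sums and under bounded deterministic local matrices. Any $Ag$ whose slices lie in $\mathcal A$ is a smooth field.

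Let $d_W$ be the quadratic Wasserstein distance. We write $y\sim\Gamma$ if $n^{-1}\sum_id_W^2(y_i,\mathcal N(0,\Gamma_i))\to0$.

**Lemma 2** *Let $y$ be a field, and let the covariance matrices $\Gamma_i$ be uniformly bounded.*

*(a) $y\sim\Gamma$ if and only if $n^{-1}\sum_i|E[y_iy_i^\top]-\Gamma_i|_1\to0$.*

*Suppose further that $y\sim\Gamma$ and $\Gamma\ge\omega I$. Let the maps $f_i$ be uniformly Lipschitz, with $Ef_i(Y_i)=0$ and $E\nabla f_i(Y_i)=0$ for $Y_i\sim\mathcal N(0,\Gamma_i)$. Set $e=(f_i(y_i))_i$ and $\Psi_i=\operatorname{var}f_i(Y_i)$. Then:*

*(b) $Be$ is a field whenever the slices of $B$ lie in $\mathcal A$ and have zero diagonal.*

*(c) $\langle e,w\rangle\to0$ for every field $w$.*

*(d) $|E[eg^\top]|_1=o(n)$ and $|E[ee^\top]-\Psi|_1=o(n)$.*

**Proof.** (a) Necessity follows from Cauchy–Schwarz. For sufficiency, put $\Gamma_i'=E[y_iy_i^\top]$. The Powers–Størmer inequality gives

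$$
d_W^2\big(\mathcal N(0,\Gamma_i),\mathcal N(0,\Gamma'_i)\big)\le|\Gamma_i^{1/2}-\Gamma_i'^{1/2}|_F^2\le|\Gamma_i-\Gamma_i'|_1,
$$

so it is enough to show that $y\sim\Gamma'$.

First let $y$ be smooth, with Jacobian $J$, and set $\Theta_i=\int_0^1[J(g_r)J(g)^\top]_{ii}\,dr$. By (A.7), $E[\psi(y_i)y_i]=E[\Theta_i\nabla\psi(y_i)]$ for smooth Lipschitz $\psi$. In particular, $E\Theta_i=\Gamma_i'$. Apply Lemma 1(c) and 1(a) on the space of $(g,g')$, for each fixed $r$. With dominated convergence in $r$, they show that $\epsilon_i=E|\Theta_i-\Gamma_i'|_F$ tends to zero on average over $i$.

The characteristic function $h_i$ of $y_i$ satisfies $|\nabla h_i(\lambda)+\Gamma_i'\lambda h_i(\lambda)|\le|\lambda|\epsilon_i$. Integration along rays gives

$$
\big|h_i(\lambda)-\exp(-\lambda^\top\Gamma_i'\lambda/2)\big|\le|\lambda|^2\epsilon_i.
$$

The $y_i$ have uniformly bounded fourth moments, so their laws lie in a $d_W$-compact set. Hence $d_W(y_i,\mathcal N(0,\Gamma_i'))$ is bounded, and it tends to zero uniformly as $\epsilon_i\to0$. This proves $y\sim\Gamma'$.

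For a general field, approximate $y$ by a smooth $\tilde y$. The distance between the laws of $y_i$ and $\tilde y_i$ is at most $(E|y_i-\tilde y_i|^2)^{1/2}$. The same bound holds for the corresponding Gaussian laws, by a Gaussian coupling with the same joint second moments. Part (a) follows.

For the remaining parts, we construct a smooth approximation of $e$ whose derivative is exactly centered. Let $f_i^\eta$ be the convolution of $f_i$ with $\mathcal N(0,\eta^2I)$, where $\eta<1$. Then $|f_i^\eta-f_i|\le C\eta$, and $\nabla f_i^\eta$ is bounded and $C/\eta$-Lipschitz. Also $|E\nabla f_i^\eta(Y_i)|\le C\eta$, because $\Gamma_i\ge\omega I$ makes $\mathcal N(0,\Gamma_i)$ and $\mathcal N(0,\Gamma_i+\eta^2I)$ that close in total variation.

Choose a smooth field $\tilde y$ with $\limsup\|y-\tilde y\|\le\eta^2$, and define

$$
\tilde e_i=f_i^\eta(\tilde y_i)-Ef_i^\eta(\tilde y_i)-\big(E\nabla f_i^\eta(\tilde y_i)\big)\tilde y_i.
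$$

Couple $\tilde y_i$ optimally with $Y_i$. Each of the two subtracted terms then has root mean square at most $C\eta+(C/\eta)d_W(\tilde y_i,Y_i)$. Hence $\limsup\|e-\tilde e\|\le C\eta$, with $C$ independent of $\eta$.

The vector $\tilde e$ is centered. Its Jacobian is $DJ$, where $J$ is the Jacobian of $\tilde y$, and $D$ is local with centered slices in $\mathcal D$. We now let $n\to\infty$ and then $\eta\to0$.

(b) The Jacobian $BDJ$ has slices in $\mathcal L$, so $B\tilde e$ is a smooth field.

(c) We may assume that $w$ is smooth, with Jacobian $J_w$. By (A.7),

$$
E[\tilde e^\top w]=\int_0^1\operatorname{tr}E\big[D(g)J(g)J_w(g_r)^\top\big]\,dr.
$$

Decompose the slices of $J(g)J_w(g_r)^\top$ by Lemma 1(c). The deterministic part contributes zero, since $ED=0$. The other parts contribute $o(n)$, since their diagonal entries vanish on average by Lemma 1(a).

(d) Integration by parts gives $E[\tilde eg^\top]=E[DJ]$, which has Frobenius norm $o(\sqrt n)$ by Lemma 1(b). Next,

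$$
E[\tilde e\tilde e^\top]=\int_0^1E\big[D(g)J(g)J(g_r)^\top D(g_r)^\top\big]\,dr.
$$

Use Lemma 1(c) again. The $\mathcal D_0$ part gives a local matrix. The $\mathcal L$ part has Frobenius norm $o(\sqrt n)$, by Lemma 1(b) applied with $D(g)$. So does the $\mathcal L^\top$ part, after transposing and using $D(g_r)$.

A Frobenius norm of $o(\sqrt n)$ implies a trace norm of $o(n)$. The inequality $|E[vw^\top]|_1\le n\|v\|\|w\|$ transfers these conclusions from $\tilde e$ to $e$. Taking diagonal blocks contracts the trace norm, so $E[ee^\top]$ is within $o(n)$ of its own local part. That part is within $o(n)$ of $\Psi$, because $y\sim\Gamma$. ∎

### A.3 The Main Result

**Proof of Proposition 3.** Write $a$ and $y^0$ as $\Omega^{1/2}$ and $\Gamma^{1/2}$ times independent parts of $g$. Conditional expectations $E_u$ now also condition on $y_1^0,\dots,y_u^0$. Terms $o(1)$ refer to $n\to\infty$ with $k$ fixed. The maps $e_i$ satisfy the conditions of Lemma 2.

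*Step 1: each $y^k$ is a field, and $y^k\sim\Gamma$.* This holds for $k=0$. Suppose that it holds for $k$. The blocks $M_{ii}$ are bounded and vanish on average, so coupling $y^k_i$ with $Y_i$ gives $(M_{ii}e_i^k)_i\approx0$. By Lemma 2(b), $y^{k+1}$ is a field. By Lemma 2(d), its second-moment matrix is within $o(n)$ of $N^\top\Omega N+M\Psi M$ in trace norm. Now (10) and Lemma 2(a) give $y^{k+1}\sim\Gamma$.

In particular, the upper limits of $\|y^k\|$, $\|z^k\|$, and $\|e^k\|$ are bounded independently of $k$.

*Step 2: $E_{u-1}y_u^k\approx0$ and $E_{u-1}z_u^k\approx0$.* The first statement holds for $k=0$. Suppose that it holds for $y=y^k$, and write $z=z^k$. Compute $y'$ and $z'$ from the same Gaussian variables before date $u$, and from independent copies from date $u$ on.

The pair $(y,y')$ is a field on the enlarged space, and $y'_v=y_v$ for $v<u$. Moreover,

$$
E[y_{iu}y_{iu}'^\top]=E\big[(E_{u-1}y_{iu})(E_{u-1}y_{iu})^\top\big],
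$$

which vanishes on average. By Lemma 2(a), the law of $(y_{i,<u},y_{iu},y'_{iu})$ is on average close to that of $(Y_{i,<u},Y_{iu},Y'_{iu})$, where $Y'_{iu}$ is an independent copy. Since $Z_{iu}(Y_i)$ is a martingale difference,

$$
\|E_{u-1}z_u\|^2=\langle z_u,z_u'\rangle\to0.
$$

It follows that $E_{u-1}e_u^k\approx0$. By (11), $E_{u-1}y_u^{k+1}\approx0$, which completes the induction.

Consequently, if $v$ and $v'$ are obtained from $a$ and the iterates by bounded deterministic linear operations that preserve the news date, then

$$
\langle Xv,Xv'\rangle=\langle v,v'\rangle+o(1).\tag{A.9}
$$

*Step 3: the iteration contracts.* Let $\Delta^k=e^{k+1}-e^k$ and $h=y^{k+1}-y^k$. Then $d:=z^{k+1}-z^k=\Delta^k+\chi h$. By (6) and monotonicity of $\partial c_{it}$,

$$
\langle P(h-Rd),\tau(Xd)\rangle\ge0.
$$

Step 2, (A.2), and (A.9) turn this into $\langle h-Rd,d\rangle\ge-o(1)$. Both $h$ and $R\chi h$ are fields, so Lemma 2(c) removes the cross terms:

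$$
\langle\Delta^k,R\Delta^k\rangle\le\langle h,(\chi-\chi R\chi)h\rangle+o(1).\tag{A.10}
$$

For $k\ge1$ we have $h=M\Delta^{k-1}$. Put $v=N\Delta^{k-1}=\Delta^{k-1}+\chi h$. By (A.5), $\Sigma_0v=Rv-h$. Using Lemma 2(c) for the cross terms again,

$$
\sigma_-\|\Delta^{k-1}\|^2\le\langle v,\Sigma_0v\rangle+o(1)=\langle\Delta^{k-1},R\Delta^{k-1}\rangle-\langle h,(\chi-\chi R\chi)h\rangle+o(1).\tag{A.11}
$$

Add (A.10) and (A.11), and use $R-\sigma_-I\le\theta R$. This gives $\langle\Delta^k,R\Delta^k\rangle\le\theta\langle\Delta^{k-1},R\Delta^{k-1}\rangle+o(1)$. Therefore

$$
\limsup_n\|\Delta^k\|^2\le C\theta^k.\tag{A.12}
$$

From (11) and (A.5) we also have the exact identities

$$
z^k=Ga+Ne^{k-1}+\Delta^{k-1},\qquad a-\Sigma_0z^k=y^k-Rz^k-(\Sigma_0-R)\Delta^{k-1}.\tag{A.13}
$$

*Step 4: optimality.* Write $y,z,x$ for $y^k,z^k,x^k$. Let $x^\circ=\bar x+Xz$ and $\pi=\bar\pi+X(y-Rz)$.

The map $g\mapsto z$ is Lipschitz uniformly in $n$, so the Poincaré inequality bounds $\operatorname{var}z$ in operator norm. Also $Ez\approx0$, and $I-\Pi$ has rank $o(n)$. Thus $\Pi z\approx z$ and $x\approx x^\circ$. By (A.1), $TC(x)=TC(x^\circ)+o(n)$. Since $\Sigma\Pi=\Sigma_0\Pi$, (A.12) and (A.13) give

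$$
\|\alpha-\Sigma x-\pi\|\le C\theta^{k/2}+o(1).
$$

By (6), (A.2), and Step 2,

$$
n^{-1}\big(TC(x^*)-TC(x^\circ)\big)\ge\langle p(y),\tau(x^*-x^\circ)\rangle=\langle\pi,x^*-x^\circ\rangle+o(1).
$$

Expanding the quadratic part of $U$ around $x$, we obtain

$$
\begin{aligned}
0\le\frac{V-U(x)}n&\le\langle\alpha-\Sigma x-\pi,x^*-x\rangle-\frac{\sigma_-}2\|x^*-x\|^2+o(1)\\
&\le C\theta^{k/2}\|x^*-x\|-\frac{\sigma_-}2\|x^*-x\|^2+o(1).
\end{aligned}
$$

This proves (i).

*Step 5: covariances and value.* Taking revisions is a contraction in $\|\cdot\|$. By Step 2, the revisions of $x^\circ$ are $\approx z^k$. Hence $\limsup\|z^*-z^k\|^2\le C\theta^k$. Together with (A.12) and (A.13) at $k+1$, this proves the first claim of (iii).

By Lemma 2(d), the vector $Ga+Ne^k$ has cross moment $G\Omega$ with $a$, and second moment $G\Omega G+N\Psi N^\top=G(\Omega+\Xi)G$. Both statements hold up to $o(n)$ in trace norm. Letting $k\to\infty$ proves (15).

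Finally, $\Pi z\approx z$, $Ez\approx0$, $\|\bar\pi\|\le C$, and (A.9) give

$$
U(x)=\ell(\bar x)+E\big[a^\top z-\tfrac12z^\top\Sigma_0z\big]-TC(x^\circ)+o(n).
$$

Substitute for $\Sigma_0z$ from (A.13). Up to $O(\theta^{k/2}n)+o(n)$, the right side equals

$$
\Big\{\ell(\bar x)+E\big[y^\top z-\tfrac12z^\top Rz\big]-TC(x^\circ)\Big\}+\tfrac12E[a^\top z]-\tfrac12E[y^\top z].
$$

Couple each $y_i$ with $Y_i$ and use (A.1). The braces equal $V^{\rm sep}+o(n)$, and $E[y^\top z]=\operatorname{tr}(\chi\Gamma)+o(n)$. By (iii), $E[a^\top z]=\operatorname{tr}(G\Omega)+O(\theta^{k/2}n)+o(n)$. Using (i) and letting $k\to\infty$ proves (ii). ∎

### A.4 Implications and Applications

**Proof of Proposition 4.** Only the total news matters, since the rest of the investor's information is independent of it. Let $A=(\Omega+\epsilon\Omega')^{1/2}\Omega^{-1/2}-I$, which has operator norm $O(\epsilon)$. The vector $a+Aa$ has the law of the total news and generates the same filtration as $a$. The new objective is therefore $U(x)+E[z^\top Aa]$.

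By strong concavity,

$$
U(x)\le V-\tfrac12\sigma_-n\|x-x^*\|^2.\tag{A.14}
$$

The gain thus lies between $E[z^{*\top}Aa]$ and $E[z^{*\top}Aa]+E|Aa|^2/(2\sigma_-)$. By (15),

$$
E[z^{*\top}Aa]=\tfrac12\operatorname{tr}\big(G(A\Omega+\Omega A^\top)\big)+o(n).
$$

Since $A\Omega+\Omega A^\top=\epsilon\Omega'-A\Omega A^\top$, the result follows. ∎

**Proof of Proposition 5.** Suppose that the loss is $o(n)$ along a subsequence. By (A.14) and (15), the regression matrix $E[za^\top]\Omega^{-1}$ is then within $o(n)$ of $G$ in trace norm.

If a square-integrable variable depends only on certain linear functions of a Gaussian vector, its regression on the whole vector lies in the span of those functions. The coefficient of $z_{u,t}$ on $a_u$ equals that of $x_t$. Hence the regression matrix is a local matrix plus a matrix of rank $o(n)$. It follows that $G$ is the sum of a local matrix, a matrix of rank $o(n)$, and a matrix of operator norm $o(1)$.

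Let $S$ multiply each security by a sign. The local term cancels in $G-SGS$. This matrix is bounded, and all but $o(n)$ of its singular values are $o(1)$. Its Frobenius norm is therefore $o(\sqrt n)$, uniformly in $S$. Averaging over $S$ gives the same bound for the non-local part of $G$.

Now $G=\chi+\chi M\chi$, and the blocks $M_{ii}$ vanish on average. Thus $|\chi M\chi|_F=o(\sqrt n)$. By (A.4) and the boundedness of $M$, also $|M|_F=o(\sqrt n)$. By (A.5),

$$
\Sigma_0-R=-M-(\Sigma_0-R)\chi M
$$

has Frobenius norm $o(\sqrt n)$. Since $R$ is local, this contradicts the hypothesis. ∎

**Proof of Proposition 6.** By the form of $\Omega$, it suffices to treat products $Q=\Sigma_0D_1\Sigma_0\cdots D_k\Sigma_0$.

In case (a), replace $A$ by its Frobenius projection onto an operator-norm ball of large constant radius. Almost surely this changes nothing for large $n$. The projection is 1-Lipschitz and commutes with sign changes of the rows. In case (b), we may draw the eigenvector matrix from $SO(n)$.

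In both cases $\Sigma_0$ is bounded, and its law is invariant under conjugation by diagonal sign matrices. Concentration for Gaussian measure and for $SO(n)$ (Ledoux (2001)) gives

$$
\Pr\big(|F(\Sigma_0)-EF(\Sigma_0)|>t\big)\le2\exp(-cnt^2)\tag{A.15}
$$

for every $F$ that is 1-Lipschitz in Frobenius norm.

Fix the $D_j$. For $i\ne j$, the entry $Q_{ij}$ has mean zero by sign invariance and is $C$-Lipschitz in $\Sigma_0$. Hence $E\nu(Q)\le C/n$. The function $\nu(Q)$ is $Cn^{-1/2}$-Lipschitz in $\Sigma_0$, so

$$
\Pr\big(\nu(Q)>C/n+t\big)\le2\exp(-c'n^2t^2).
$$

It is also $C$-Lipschitz in the entries of the $D_j$, for the maximum norm. A $t$-net of these entries has at most $(C/t)^{kn}$ points. A union bound and the Borel–Cantelli lemma finish the proof. ∎

**Proof of Proposition 7.** By symmetry $\bar x=\bar\pi=0$, so (5) splits into identical one-security problems. Repeat the proof of Proposition 2 with one pair $(R,\Gamma)$. Replace $\Sigma_0$ by the scalar $s$, and replace $[\,\cdot\,]_{ii}$ by $\int\cdot\,d\mu(s)$. Identity (A.5) holds for each $s$, and $\int N\,d\mu=I$ implies $\int N^\top N\,d\mu\ge I$. The remaining steps are unchanged and give a solution of (16).

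For each $k$, the entries $(\Sigma_0^k)_{ii}$ have mean $n^{-1}\operatorname{tr}\Sigma_0^k$. By (A.15), they converge to $\int s^kd\mu$ almost surely and uniformly in $i$. Polynomial approximation extends this to continuous functions of $\Sigma_0$. The solution of (16) is therefore a calibration, and $n^{-1}\operatorname{tr}(G\Omega)\to\operatorname{tr}(\chi\Omega^0)$. Now apply (14). ∎

## References

Au, B., G. Cébron, A. Dahlqvist, F. Gabriel, and C. Male, 2021, "Freeness over the Diagonal for Large Random Matrices," *Annals of Probability*, 49, 157–179.

Bao, Z., Q. Han, and X. Xu, 2023, "A Leave-One-Out Approach to Approximate Message Passing," arXiv:2312.05911.

Bayati, M., and A. Montanari, 2012, "The LASSO Risk for Gaussian Matrices," *IEEE Transactions on Information Theory*, 58, 1997–2017.

Brokmann, X., D. Itkin, J. Muhle-Karbe, and P. Schmidt, 2025, "Tackling Nonlinear Price Impact with Linear Strategies," *Mathematical Finance*, 35, 422–440.

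Chamberlain, G., and M. Rothschild, 1983, "Arbitrage, Factor Structure, and Mean-Variance Analysis on Large Asset Markets," *Econometrica*, 51, 1281–1304.

Chatterjee, S., 2009, "Fluctuations of Eigenvalues and Second Order Poincaré Inequalities," *Probability Theory and Related Fields*, 143, 1–40.

Constantinides, G. M., 1986, "Capital Market Equilibrium with Transaction Costs," *Journal of Political Economy*, 94, 842–862.

Davis, M., and A. Norman, 1990, "Portfolio Selection with Transaction Costs," *Mathematics of Operations Research*, 15, 676–713.

de Lataillade, J., C. Deremble, M. Potters, and J.-P. Bouchaud, 2012, "Optimal Trading with Linear Costs," arXiv:1203.5957.

Donoho, D., and A. Montanari, 2016, "High Dimensional Robust M-Estimation: Asymptotic Variance via Approximate Message Passing," *Probability Theory and Related Fields*, 166, 935–969.

Dudeja, R., S. Sen, and Y. M. Lu, 2022, "Spectral Universality of Regularized Linear Regression with Nearly Deterministic Sensing Matrices," arXiv:2208.02753.

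Emschwiller, M., B. Petit, and J.-P. Bouchaud, 2019, "Optimal Multi-Asset Trading with Linear Costs: A Mean-Field Approach," arXiv:1905.04821.

Gârleanu, N., and L. H. Pedersen, 2009, "Dynamic Trading with Predictable Returns and Transaction Costs," NBER Working Paper 15205.

Gerbelot, C., A. Abbara, and F. Krzakala, 2020, "Asymptotic Errors for High-Dimensional Convex Penalized Linear Regression beyond Gaussian Matrices," *Conference on Learning Theory*.

Jackson, J., and D. Lacker, 2023, "Approximately Optimal Distributed Stochastic Controls beyond the Mean Field Setting," arXiv:2301.02901.

Ledoux, M., 2001, *The Concentration of Measure Phenomenon*. American Mathematical Society.

Liu, H., 2004, "Optimal Consumption and Investment with Transaction Costs and Multiple Risky Assets," *Journal of Finance*, 59, 289–338.

Ma, J., and L. Ping, 2017, "Orthogonal AMP," *IEEE Access*, 5, 2020–2033.

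Moallemi, C. C., and M. Sağlam, 2017, "Dynamic Portfolio Choice with Linear Rebalancing Rules," *Journal of Financial and Quantitative Analysis*, 52, 1247–1278.

Opper, M., and O. Winther, 2001, "Adaptive and Self-Averaging Thouless-Anderson-Palmer Mean-Field Theory for Probabilistic Modeling," *Physical Review E*, 64, 056131.

Opper, M., and O. Winther, 2005, "Expectation Consistent Approximate Inference," *Journal of Machine Learning Research*, 6, 2177–2204.

Possamaï, D., H. M. Soner, and N. Touzi, 2015, "Homogenization and Asymptotics for Small Transaction Costs: The Multidimensional Case," *Communications in Partial Differential Equations*, 40, 2005–2046.

Rangan, S., P. Schniter, and A. K. Fletcher, 2019, "Vector Approximate Message Passing," *IEEE Transactions on Information Theory*, 65, 6664–6684.
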